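# Dimensionality Reduction on the Simplex That Preserves Statistical Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Data is modeled by probability distributions so that one can reason from samples. Known dimensionality reductions on the simplex preserve a distance up to a common scale, which does not determine what can be inferred. We show that inference itself can be preserved. Fix $r$ and $\varepsilon$. Any $n$ distributions on a finite set can be replaced by $n$ distributions on $(\log nM)^{O(1)}$ letters, so that every decision problem involving at most $r$ of them, with at most $M$ independent samples and loss in $[0,1]$, has the same attainable risks up to $\varepsilon$. The input is unrestricted and the sample size is not rescaled.

We also show that $O(M\log n)$ letters suffice, which is optimal for fixed $M$. In contrast with the Johnson–Lindenstrauss lemma, the exponent of the logarithm must depend on the accuracy: for $r=2$ and $M=n$ it is $\Omega(\varepsilon^{-1/8})$.

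## 1 Introduction

Topics, images and signals are often stored as distributions over very large alphabets. Kyng, Phillips and Venkatasubramanian [12] asked for a dimensionality reduction whose outputs are again distributions, so that Bayesian and information-theoretic procedures can still be applied. They measured success by the Hellinger distance.

Preserving that distance does not preserve the behavior of those procedures. Take two distributions that agree except that each has a private letter of mass $\delta$. With $1/\delta$ samples, an observer learns the source with certainty about 63% of the time. Two nearly fair coins can be at the same Hellinger distance, yet they never give certainty, and their error tradeoff is quite different.

The underlying question is therefore whether a model with $n$ hypotheses has a small-alphabet replacement that is *statistically* the same. Le Cam's distance between experiments makes this precise, since it compares risks for all priors and all bounded losses at once. We prove that a polylogarithmic alphabet suffices, simultaneously for all small sets of hypotheses and all polynomial sample sizes.

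### 1.1 Background

The Johnson–Lindenstrauss lemma [10] reduces $n$ Euclidean points to $O(\varepsilon^{-2}\log n)$ dimensions. The result of [12] achieves this dimension for the Hellinger distance on an inner region of the simplex. Abdullah et al. [1] allow all inputs and also treat the Jensen–Shannon and symmetrized $\chi^2$ divergences. Their map shrinks the data into a small ball about the uniform distribution. All likelihood ratios there are close to 1, so every pair comes to resemble the two coins above.

Another line of work compresses the observation through a single channel [8, 11, 15]. The general bounds in [8, 11] for retaining nearly all the information are exponential in the number of hypotheses. No single channel can give our result, as we recall in Section 3. To our knowledge, no bound polylogarithmic in $n$ has been published for Le Cam distance.

We borrow several ideas. Sampling letter–scale pairs is in the spirit of consistent weighted sampling [9]. Our smoothing map is an entropy-regularized proximal map [14], resembling $Q$-aggregation [4]. Averaging over shifted sequences of scales is familiar from snowflake embeddings [7], and the random dyadic window comes from selective prediction [5, 16]. The lower bound combines the recursive constructions used for $\ell_1$ [3, 17] with Enflo's inequality [6].

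### 1.2 Overview and Paper Outline

The difference between two nearby distributions has a *diffuse* part, where likelihood ratios are near 1, and *jumps*, where they are not. The diffuse part is essentially Euclidean. Jumps of total mass $\delta$, however, must be carried by letters of mass $O(\delta)$. We therefore give each range of scales its own small alphabet. The difficulty is to keep the jumps intact without counting the diffuse part once per scale.

Section 2 gives definitions. Section 3 states the results and reduces the upper bound to a key lemma (Lemma 3.2), which is proved in Section 4. Section 5 proves the lower bounds.

## 2 Definitions

**Experiments.** An *experiment* is a tuple $E=(P_1,\dots,P_r)$ of distributions on a common space. Its *deficiency* relative to $F=(Q_1,\dots,Q_r)$ is $\inf_K\max_i \mathrm{TV}(KP_i,Q_i)$, taken over Markov kernels $K$. The *Le Cam distance* $d_{LC}(E,F)$ is the larger of the two deficiencies. If it is at most $\varepsilon$, then for every loss in $[0,1]$, each decision rule for either experiment is matched by a rule for the other with risk within $\varepsilon$ under every hypothesis.

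Let $k(n,M,r,\varepsilon)$ be the least $k$ such that any distributions $p_1,\dots,p_n$ on a finite set admit distributions $q_1,\dots,q_n$ on $k$ letters with
$$d_{LC}\big((p_x^{\otimes m})_{x\in S},\,(q_x^{\otimes m})_{x\in S}\big)\le\varepsilon\qquad\text{for all }S\in[n]^r,\ 1\le m\le M .$$
Tuples $S$ may have repeated entries.

For a probability vector $\alpha\in\mathbb R^r$, the *Hellinger transform* is $H_\alpha(E)=\int\prod_i dP_i^{\alpha_i}$, where factors with $\alpha_i=0$ are omitted. Taking $m$ samples raises it to the power $m$.

**Lemma 2.1.** *Given $r$ and $\varepsilon$, there are a finite set $\mathcal A$ and $\eta_0>0$ such that $|H_\alpha(E)-H_\alpha(F)|\le\eta_0$ for all $\alpha\in\mathcal A$ implies $d_{LC}(E,F)\le\varepsilon$.*

*Proof.* We use the following classical facts [13, Ch. 3; 18]. Experiments with $r$ hypotheses, modulo distance zero, form a compact metric space. The functions $H_\alpha$ are continuous on this space and separate its points. The compact set of pairs at distance at least $\varepsilon$ is thus covered by finitely many of the open sets $\{|H_\alpha(E)-H_\alpha(F)|>1/j\}$. □

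**Systems and test functions.** A *system* $a$ consists of nonnegative functions $a_1,\dots,a_n\in L^2(\Omega,\mu)$. It is a *unit* system if every $\|a_x\|=1$, that is, if the $a_x^2$ are probability densities. We write $d(x,x')=\|a_x-a_{x'}\|$, and use $|\cdot|$ for Euclidean norms of finite vectors.

A *test function* is a continuous $\varphi:\mathbb R_+^r\to\mathbb R$ that is homogeneous of degree 2, is smooth on the open orthant, and vanishes with its gradient at $t\mathbf 1$ for all $t>0$. Put $\varphi[a;S]=\int\varphi(a_S)\,d\mu$, where $a_S=(a_x)_{x\in S}$. The main examples are
$$V(u)=\sum_{i<j}(u_i-u_j)^2,\qquad \varphi_\alpha(u)=\sum_i\alpha_iu_i^2-\prod_iu_i^{2\alpha_i}.$$
For unit systems, $\varphi_\alpha[a;S]=1-H_\alpha$.

Let $\varphi_2$ be the quadratic form given by half the Hessian of $\varphi$ at $\mathbf 1$. This Hessian is the same at every $t\mathbf 1$, and it annihilates $\mathbf 1$. So $\varphi_2$ is a linear combination of the $(u_i-u_j)^2$. On any cube $I^r$ with $I\subset(0,\infty)$ a compact interval, the remainder $\varphi_3=\varphi-\varphi_2$ has gradient $O(V)$. Hence
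$$|\varphi_3(u)|=O(V(u)^{3/2}),\qquad |\varphi_3(v)-\varphi_3(u)|=O\big(|v-u|\,(V(u)+V(v))\big).\tag{2.1}$$
By homogeneity and continuity, $|\varphi|=O(V)$ on the whole orthant.

**Copies.** Fix $M$ and a finite set $\mathcal T$ of test functions containing $V$. A system $b$ is an *$\eta$-copy* of $a$ if
$$|\varphi[b;S]-\varphi[a;S]|\le\eta\,(V[a;S]+1/M)\qquad\text{for all }\varphi\in\mathcal T,\ S\in[n]^r .$$
For $\eta\le1$, an $\eta$-copy of an $\eta$-copy is a $3\eta$-copy.

**Lemma 2.2.** *For each $\eta>0$ there is $C_\eta$ such that, for $\varphi\in\mathcal T$ and $u,v\in\mathbb R_+^r$,*
$$|\varphi(v)-\varphi(u)|\le\eta V(u)+C_\eta\Big(V(v-u)+V(u)\frac{|v-u|^2}{|u|^2}\Big).$$
*The last term is omitted if $u=0$.*

*Proof.* The case $u=0$ is clear, so take $|u|=1$. Let $s,\tau>0$ be small. If $V(v-u)>\tau V(u)$ or $|v-u|^2>\tau$, use $|\varphi(u)|+|\varphi(v)|=O(V(u)+V(v-u))$.

Suppose neither holds. If $V(u)\le s$, then (2.1) bounds the difference by $O(\sqrt s+\sqrt\tau)V(u)$. If $V(u)>s$, uniform continuity bounds it by $\eta s$ once $\tau$ is small enough. □

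**Lemma 2.3.** *For each $\eta>0$ there is $\eta'>0$ with the following property. If $b$ is an $\eta'$-copy of a unit system $a$, and for all $x,x'$*
$$\big|\|b_x\|^2-1\big|\le\eta',\qquad \big|\|b_x\|^2-\|b_{x'}\|^2\big|\le\eta'\,(d(x,x')+M^{-1/2}),\tag{2.2}$$
*then $(b_x/\|b_x\|)_x$ is an $\eta$-copy of $a$.*

*Proof.* Let $u=b_S(\omega)$ and let $v$ be the corresponding tuple of normalized values. Then $|v-u|=O(\eta')|u|$ and
$$V(v-u)=O(\eta'^2)\big(V(u)+(V[a;S]+1/M)|u|^2\big).$$
Apply Lemma 2.2 with $\eta/8$ and integrate. □

## 3 Main Results

Throughout, $n\ge2$, $M\ge1$, and $\log$ has base 2.

**Theorem 3.1.** *For every $r\ge2$ and $\varepsilon>0$ there is $C=C(r,\varepsilon)$ such that*
$$k(n,M,r,\varepsilon)\le C\min\{M\log n,\ (\log nM)^C\}.$$

**Theorem 3.2.** *There is an absolute constant $c>0$ such that the following hold for $0<\varepsilon\le c$.*

*(a) $k(n,M,2,\varepsilon)\ge c\min\{n,\log nM\}$.*

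*(b) If $g\ge2$ and $1\le L\le c\,\varepsilon^{-1/8}$ are integers, $n\ge4^{gL}$ and $M\ge g^L$, then $k(n,M,2,\varepsilon)\ge g^L/16$.*

For small fixed $\varepsilon$ and fixed $r,M$, the optimal alphabet size is therefore $\Theta(\log n)$. Part (b) gives $k=\Omega_\varepsilon(\min\{M,(\log n)^L\})$. So the linear dependence on $M$ is necessary, up to a factor of order $\log n$, until $M$ reaches a large power of $\log n$. For $M=n$ the answer is polylogarithmic, with an exponent that must tend to infinity as $\varepsilon\to0$. We do not determine the order of this exponent; the one in our upper bound is large and not explicit.

Two features of the formulation are unavoidable. First, $r$ cannot be close to $n$, since identifying one of $r$ point masses requires $k\ge(1-\varepsilon)r$. Second, one cannot take $q_x=Kp_x$ for a single kernel $K$, by the following standard argument (compare [2]). Let $p_0$ be uniform on $n=2^t$ letters, and let $p_j=(1+h_j)/n$ for the nonconstant Walsh functions $h_j$. Parseval's identity gives $\sum_j\chi^2(Kp_j\|Kp_0)\le k$, whereas $\mathrm{TV}(p_j,p_0)=1/2$. This forces $k=\Omega(n)$.

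### 3.1 Overview of Proof

We construct a small copy of the system $a_x=\sqrt{p_x}$ in two steps. The first moves arbitrary distributions to an inner region of a simplex, in which all likelihood ratios are bounded.

**Lemma 3.1.** *Given $\mathcal T$ and $\eta$, there is $A\ge1$ such that every unit system on a finite set has a unit $\eta$-copy with values in $[1/A,A]$ on a uniform probability space with $O(M\log n)$ points.*

The second step is the key lemma.

**Lemma 3.2.** *Given $\mathcal T$, $\eta$ and $A$, there is $C$ such that, whenever $nM\ge C$, every unit system with values in $[1/A,A]$ on a finite probability space has a unit $\eta$-copy on at most $(\log nM)^C$ points.*

The relative error in the definition of a copy then lets us pass to all sample sizes $m\le M$.

### 3.2 Moving to an inner region

*Proof of Lemma 3.1.* We may take $a_x=\sqrt{p_x}$ on a set $\mathcal X$ with counting measure. We will choose $W\ge2$ large, then $\lambda$ small, then $\zeta$ small.

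**Lifting.** Let $\chi(t)=\sqrt{2/W}\sin(\pi|t|/W)$ on $[-W,0]$, and $\chi=0$ elsewhere. Then $\int\chi^2=1$ and $\int\chi'^2=\pi^2/W^2$. Give $\mathcal X\times\mathbb R$ the product $\mu_1$ of counting measure and $e^{2s}ds$, and set
$$f_x(i,s)=a_x(i)e^{-s}\,\chi(\ln a_x(i)-s),$$
with value 0 if $a_x(i)=0$. Then $0\le f_x\le1$ and $\|f_x\|=1$, and the support of $f_x$ has measure at most $e^{2W}$. We claim that for every $\eta_1>0$,
$$\Big|\int\varphi(f_S+\zeta\mathbf 1)\,d\mu_1-\varphi[a;S]\Big|\le\big(\eta_1+O(C_{\eta_1})(W^{-2}+\zeta^2e^{2W})\big)V[a;S].\tag{3.1}$$

It suffices to treat one letter, with values $u\in\mathbb R_+^r$. By homogeneity and a translation of $s$, assume $\max_j u_j=1$. The letter contributes $\int_{-\infty}^W\varphi(v(s))\,ds$, where $v_j(s)=u_j\chi(\ln u_j-s)+\zeta e^s$. Also $\int_{-\infty}^W\varphi(\chi(-s)u)\,ds=\varphi(u)$. Since $u_j|\ln u_j|\le1-u_j$,
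$$\int u_j^2\big(\chi(\ln u_j-s)-\chi(-s)\big)^2ds\le\pi^2V(u)/W^2 .$$
So the difference $w(s)=v(s)-\chi(-s)u$ satisfies $\int_{-\infty}^W V(w)=O(V(u)/W^2)$ and $\int_{-\infty}^W|w|^2=O(W^{-2}+\zeta^2e^{2W})$. Lemma 2.2 now gives (3.1).

**Hashing.** Let $\Pi$ be a Poisson process of intensity $\lambda\mu_1$. On the space of its outcomes, with $\lambda^{-1}$ times its law as the measure, put
$$b^\circ_x(\Pi)=\max_{\omega\in\Pi}f_x(\omega),\qquad b_x=b_x^\circ+\zeta .$$
For a tuple $S$, only points in the union of the supports of its $f_x$ matter. Their expected number is some $\kappa\le\lambda re^{2W}$.

Outcomes with no such point contribute 0 to $\varphi[b;S]$. Outcomes with exactly one contribute $e^{-\kappa}\int\varphi(f_S+\zeta\mathbf 1)\,d\mu_1$. Since $V(b_S)\le\sum_{\omega\in\Pi}V(f_S(\omega))$, outcomes with two or more contribute $O(\kappa)V[f;S]$.

The same case division, with Cauchy–Schwarz in the last case, gives $\|b_x^\circ\|^2=1+O(\kappa)$ and $\|b^\circ_x\|^2-\|b^\circ_{x'}\|^2=O(\kappa)d(x,x')$. The constant function $\zeta$ has norm $\zeta/\sqrt\lambda$. So these two estimates hold for $b$ with $\kappa+\zeta/\sqrt\lambda$ in place of $\kappa$. Our order of choices makes all the errors as small as desired.

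**Sampling.** Rescale the meas, now of total mass $1/\lambda$, to a probability measure, and replace $b$ by $b/\sqrt\lambda$. Its values lie between two positive constants. Sample $k$ independent points.

The variable $\varphi(b_S)$ is bounded and has variance $O(V[a;S])$. By Bernstein's inequality, its sample mean errs by more than $\eta'(V[a;S]+1/M)$ with probability at most $2e^{-\Omega(k/M)}$. The same probability bound holds for the errors in (2.2), because $b_x^2-b_{x'}^2$ is bounded and has variance $O(d(x,x')^2)$. A union bound succeeds with $k=O(M\log n)$, and Lemma 2.3 finishes the proof. □

### 3.3 Putting It All Together

*Proof of Theorem 3.1.* Take $\mathcal A$ from Lemma 2.1, and let $\mathcal T=\{V\}\cup\{\varphi_\alpha:\alpha\in\mathcal A\}$. For any fixed $\eta$, Lemmas 3.1 and 3.2 give distributions $q_x$ on the stated number of letters such that $\sqrt q$ is an $\eta$-copy of $a=\sqrt p$. When $nM$ is bounded, Lemma 3.1 alone suffices.

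Fix $S$ and $\alpha\in\mathcal A$, and let $1-t$ and $1-t'$ be the two Hellinger transforms. They ignore the entries of $S$ with $\alpha_i=0$, so replace those by an entry with $\alpha_i>0$. The AM–GM inequality gives
$$\varphi_\alpha(u)\ge\sum_{i<j}\alpha_i\alpha_j(u_i-u_j)^2 .$$
Hence $V[a;S]=O(t)$. For small $\eta$ it follows that $|t-t'|=O(\eta)(t_0+1/M)$, where $t_0=\min(t,t')$. For $m\le M$,
$$|(1-t)^m-(1-t')^m|\le O(\eta)\,(mt_0+1)(1-t_0)^{m-1}=O(\eta).$$
Choose $\eta$ to make this at most $\eta_0$, and apply Lemma 2.1. □

## 4 Separating the Scales

In this section we prove Lemma 3.2. Let $a$ be as in the lemma, on $(\Omega,\mu)$. Put $N=\ln(nM)$ and $B=N^{50}$. We will choose $\rho>0$ small, then an integer $T$ large, and finally assume that $N$ is large.

Constants in $O(\cdot)$ depend only on $r,\mathcal T,A$, and $C_\rho$ may also depend on $\rho$. Terms $o(1)$ tend to zero uniformly as $N\to\infty$ with $\rho,T$ fixed. For a pair $x,x'$, we write $d=d(x,x')$ and $\Delta f=f_x-f_{x'}$.

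### 4.1 Entropic smoothing

We first split the data into a slowly varying part and a small residual. For close pairs, the cross term between the two is approximately a squared Euclidean distance.

**Lemma 4.1.** *Let $\beta>0$, and let $z_1,\dots,z_n$ be real functions on $\Omega$ with $\|z_x\|_\infty\le2A$ and $\|\Delta z\|\le2d$ for all pairs. There are probability vectors $\pi_x$ on $[n]$ such that $F_x=\sum_y\pi_x(y)z_y$ and $R_x=z_x-F_x$ satisfy:*

*(a) $\|R_x\|^2\le2N/\beta$ and $\sum_y\pi_x(y)\big(\sqrt\beta\,d(x,y)\big)^4\le2N^{28}$.*

*(b) Both $|\Delta\sqrt\pi|$ and $\|\Delta F\|_\infty$ are $O(\sqrt\beta\,d)$.*

*(c) $\langle\Delta F,\Delta R\rangle\ge\frac4\beta|\Delta\sqrt\pi|^2-O(N^{-2}d^2)$, with equality up to $O(N^{-2}d^2)$ if $\beta d^2\le1/B$. In particular, $\|\Delta F\|$ and $\|\Delta R\|$ are $O(d)$.*

*Proof.* Put $\gamma=\sqrt\beta/N^3$, and let $\pi_x$ minimize
$$\frac\beta2\Big\|z_x-\sum_y\pi(y)z_y\Big\|^2+\sum_y\pi(y)\big(\ln\pi(y)+\gamma^2d(x,y)^2\big).$$
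The point mass at $x$ has value 0, and entropy is at most $N$. Hence $\|R_x\|^2\le2N/\beta$ and $\sum_y\pi_x(y)d(x,y)^2\le N/\gamma^2$. The minimizer has full support and satisfies
$$\ln\pi_x(y)=\beta\langle R_x,z_y\rangle-\gamma^2d(x,y)^2+\mathrm{const}_x.\tag{4.1}$$
With $t=\sqrt\beta\,d(x,y)$, this gives
$$\pi_x(y)\le\pi_x(y)/\pi_x(x)\le\exp\big(2\sqrt{2N}\,t-t^2/N^6\big).$$
The right side is at most $e^{-t}$ for $t\ge N^7$. Since $n\le e^N$, part (a) follows.

Write $\pi=\pi_x$, $\pi'=\pi_{x'}$, $h=|\Delta\sqrt\pi|$, $\ell=\ln(\pi/\pi')$ and $J=\sum(\pi-\pi')\ell$. Termwise comparison gives
$$0\le J-4h^2\le O\Big(\sum(\pi+\pi')|\ell|^3\Big).\tag{4.2}$$
For any function $w$, Cauchy–Schwarz gives
$$\Big|\sum(\pi-\pi')w\Big|\le h\Big(2\sum(\pi+\pi')w^2\Big)^{1/2}.\tag{4.3}$$

Take $w(y)=d(x,y)^2-d(x',y)^2$, so that $|w(y)|\le d\cdot(d(x,y)+d(x',y))$. By (4.1), (4.3) and $h^2\le\min(2,J/4)$,
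$$J-\beta\langle\Delta F,\Delta R\rangle=-\gamma^2\sum(\pi-\pi')w=O\big(\gamma d\sqrt{NJ}+\gamma^2d^2\big).$$
Since $\langle\Delta F,\Delta R\rangle\le\|\Delta z\|^2/4\le d^2$, we get $J=O(\beta d^2)$. This proves (b), because $\|\Delta F\|_\infty=O(h)$. It also gives $\langle\Delta F,\Delta R\rangle=J/\beta+O(N^{-2}d^2)$, and hence the inequality in (c).

Finally, suppose $\beta d^2\le1/B$. By (4.1), $\ell=s-s_0$ for a constant $s_0$, where
$$s(y)=\beta\langle\Delta R,z_y-z_x\rangle-\gamma^2w(y)=O\big(\beta d\,(d(x,y)+d(x',y))\big).$$
Since $\sum\pi'\ell\le0\le\sum\pi\ell$, the constant $s_0$ lies between $\sum\pi's$ and $\sum\pi s$. Part (a) therefore gives
$$\sum(\pi+\pi')|\ell|^3=O\big(N^{21}(\sqrt\beta\,d)^3\big)=O(N^{-4}\beta d^2).$$
Now apply (4.2). □

### 4.2 A random decomposition into bands

Put $\Gamma=T2^T$, $L=\lceil N\rceil$ and $\tau=T^{-1/2}$. Choose a shift $s$ uniformly from $[\Gamma]$, and define
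$$\beta_{j,l}=B^{\,s+(j-1)\Gamma+l}\quad(j\in[L],\ l\in[2^T]),\qquad\beta_j^-=\beta_{j,1},\quad\beta_j^+=\beta_{j,2^T}.$$
Call level $j$ *critical* for a distance $d$ if $1/(B\beta_j^+)<d^2<B/\beta_j^-$. For a given $d$, at most one level is critical, and there is one with probability at most $2/T$.

Start with $Z^0=a$ and $G^0=0$. At level $j$, apply Lemma 4.1 to $Z^{j-1}$ with each $\beta_{j,l}$, obtaining $\pi^l,F^l,R^l$. Independently choose a uniform depth $t\in\{0,\dots,T-1\}$, and then a uniform one of the $2^t$ dyadic intervals of $[2^T]$ at that depth. Let $\theta$ be $(1-\tau)$ times the uniform distribution on the right half of this interval, plus $\tau$ times the uniform distribution on $[2^T]$. Set
$$Y^j=\sum_l\theta_lF^l,\qquad Z^j=Z^{j-1}-Y^j=\sum_l\theta_lR^l,\qquad G^j=G^{j-1}+Y^j=a-Z^j,$$
$$\Psi_x^j=\bigoplus_l\sqrt{2\theta_l}\,\Big(F_x^l-Y_x^j,\ 2\sqrt{\pi_x^l/\beta_{j,l}}\Big).$$
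The $Y^j$ are the *bands*. The Euclidean vectors $\Psi^j$ store the cross terms between them.

**Lemma 4.2.** *The construction is well defined, and the following hold for all $j\ge1$ and all pairs.*

*(a) $G_x^j$ has values in $[1/(2A),2A]$. Both $\|Z_x^j\|^2$ and $|\Psi_x^j|^2$ are $O(N/\beta_j^-)$. Also $\|\Delta Z^j\|\le2d$ and $\|\Delta G^j\|_\infty=O\big((\beta_j^+)^{1/2}d\big)$.*

*(b) The energy $\mathcal E=\sum_j(\|\Delta Y^j\|^2+|\Delta\Psi^j|^2)$ is at most $2d^2$, and*
$$\mathbb E|\mathcal E-d^2|\le(O(1/T)+o(1))(d^2+1/M).$$

*(c) $\mathbb E\sum_{j=1}^{L-1}\|Y_{x'}^{j+1}\,\Delta G^j\|^2\le(O(\tau)+o(1))d^2$.*

*(d) $\|G_x^1\|^2=1+o(1)$ and $\|G^1_x\|^2-\|G^1_{x'}\|^2=o(d)$.*

*Proof.* (a) We use induction on $j$. Expanding squares gives
$$\|\Delta Z^{j-1}\|^2=\|\Delta Z^j\|^2+\|\Delta Y^j\|^2+|\Delta\Psi^j|^2+E_j,\tag{4.4}$$
$$E_j=2\sum_l\theta_l\Big(\langle\Delta F^l,\Delta R^l\rangle-\frac4{\beta_{j,l}}|\Delta\sqrt{\pi^l}|^2\Big)\ge-O(N^{-2}d^2).$$
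Summing over levels proves $\|\Delta Z^j\|\le2d$, and also $\mathcal E\le2d^2$. The other norm bounds follow from Lemma 4.1, since $F^l-Y^j=Z^j-R^l$.

With $\bar\pi=\sum_l\theta_l\pi^l$, we have
$$G_x^j=\sum_y\bar\pi_x(y)a_y+\sum_y\bar\pi_x(y)\,(G_x^{j-1}-G_y^{j-1}).$$
The first sum has values in $[1/A,A]$, and the second has supremum norm $O(N^7/\sqrt B)$. This proves the range bound. Hence $\|Z_x^j\|_\infty\le2A$, and the induction continues.

(b) If $d^2\le1/(B\beta_j^+)$, then $E_j=O(N^{-2}d^2)$ by Lemma 4.1(c). If $d^2\ge B/\beta_j^-$, the same holds because $\|\Delta R^l\|=O(d\sqrt{N/B})$ and $1/\beta_{j,l}\le d^2/B$. At a critical level, $E_j=O(d^2)$. Now sum (4.4), using $\|\Delta Z^L\|^2=o(1/M)$.

(c) Undifferenced factors below are evaluated at $x'$. Write $Y^{j+1}=Z^j-Z^{j+1}$ and $\Delta G^j=\Delta G^{j-1}+\Delta Y^j$. By (a), both $\|Z^{j+1}\Delta G^j\|^2$ and $\|Z^j\Delta G^{j-1}\|^2$ are $O(Nd^2/B)$. It remains to bound $Z^j\Delta Y^j$.

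Let superscripts $-$, $+$ and $*$ denote averages over the left half of the chosen interval, its right half, and all of $[2^T]$. Then
$$Z^j\Delta Y^j=\tau R^*\Delta Y^j+\tau(1-\tau)R^+\Delta F^*+(1-\tau)^2R^+(\Delta F^+-\Delta F^-)+(1-\tau)^2R^+\Delta F^- .$$
The last term has squared norm $O(Nd^2/B)$, because every $\beta$ in the right half is at least $B$ times every $\beta$ in the left half. In the other terms we use $\|R^l\|_\infty\le4A$.

Put $e_j=2^{-T}\sum_l\|\Delta F^l\|^2$, so that $\|\Delta F^*\|^2\le e_j$. Condition on all earlier choices. Orthogonality of dyadic martingale increments gives
$$\mathbb E\|\Delta F^+-\Delta F^-\|^2\le4e_j/T=4\tau^2e_j.$$
Therefore
$$\mathbb E\|Z^j\Delta Y^j\|^2=O\big(\tau^2\,\mathbb E(\|\Delta Y^j\|^2+e_j)+Nd^2/B\big).$$
Finally, $\tau e_j\le\sum_l\theta_l\|\Delta F^l\|^2\le\|\Delta Y^j\|^2+|\Delta\Psi^j|^2$. Thus $\sum_je_j\le2d^2/\tau$, and (c) follows.

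(d) The first claim holds because $\|Z^1_x\|=o(1)$. For the same reason, the difference in the second claim equals $\langle\Delta G^1,a_x+a_{x'}\rangle+o(d)$.

Because $\|a_y\|=1$, the quantity $\langle a_y,a_x+a_{x'}\rangle$ equals a constant minus $w(y)=\langle a_y-a_x,a_y-a_{x'}\rangle$, and $|w(y)|\le d(x,y)d(x',y)$. For each $\beta=\beta_{1,l}\ge B^2$, inequality (4.3) and Lemma 4.1 give
$$\Big|\sum_y\Delta\pi^l(y)w(y)\Big|=O\Big(\min(1,\sqrt\beta\,d)\Big(\frac{N^{14}}\beta+\frac{N^7d}{\sqrt\beta}\Big)\Big)=o(d).$$
Average over $l$ with the weights $\theta_l$. □

### 4.3 Turning bands into systems

A band is a signed function. To recover the correct likelihood ratios, we add it to a constant background $c$ close to the value of $G^{j-1}$.

Take $\rho<1/(8A)$ and $I=[1/(4A),3A]$. Let $w$ be the trapezoid function equal to 1 on $[-\rho,\rho]$ and to 0 outside $[-\rho-\rho^2,\rho+\rho^2]$. For $j\ge2$, define a system on $I\times\Omega$, with measure $\frac{dc}{2\rho}\times\mu$, by
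$$b_x^j(c,\omega)=c+f_x^j(c,\omega),\qquad f_x^j(c,\omega)=w(G_x^{j-1}(\omega)-c)\,Y_x^j(\omega).$$
Put $b^1=G^1$. Put $b^0=1+f^0$, where $f^0_x=\bigoplus_j\Psi^j_x$ is written in orthonormal coordinates with counting measure.

All these systems have values in $I$. Indeed $|f_x^0|=o(1)$, and wherever the factor $w$ is nonzero, $c+Y^j$ is within $2\rho$ of $G^j$.

**Lemma 4.3.** *For every $\varphi\in\mathcal T$ and every $S$,*
$$\Big|\mathbb E\sum_{j=0}^L\varphi[b^j;S]-\varphi[a;S]\Big|\le\big(O(\rho)+C_\rho T^{-1/4}+o(1)\big)(V[a;S]+1/M).$$

*Proof.* We treat $\varphi_2$ and $\varphi_3$ separately. For $j\ge2$,
$$\Delta b^j=w(G_x^{j-1}-c)\,\Delta Y^j+Y_{x'}^j\,\Delta\big(w(G^{j-1}-c)\big).\tag{4.5}$$
The first term has squared norm $(1+O(\rho))\|\Delta Y^j\|^2$. Let $X$ be the sum of the squared norms of the second terms, over all $j$ and all pairs in $S$. Let $D$ be the diameter of $S$, so that $D^2\le V[a;S]=O(D^2)$. Lemma 4.2(c) gives $\mathbb EX\le C_\rho(\tau+o(1))D^2$.

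For each pair in $S$ we now have
$$\sum_j\|\Delta b^j\|^2=(1+O(\rho))\mathcal E+O(D\sqrt X+X).$$
Lemma 4.2(b) therefore proves the assertion for $\varphi_2$. We also obtain $\sum_jV[b^j;S]=O(D^2+X)$.

This last bound handles $\varphi_3$ when some level is critical for $D$, since that event has probability at most $2/T$. It also handles the case $D^2<B/\beta_L^-$, where $D^2=o(1/M)$. Otherwise, let $j_*$ be the first level with $D^2\ge B/\beta_{j_*}^-$. We show that this level alone carries the jumps.

For $1\le j<j_*$ we have $D^2\le1/(B\beta_j^+)$. Hence $\|\Delta G^j\|_\infty$ and $\|\Delta b^j\|_\infty$ are $o(1)$ for pairs in $S$. The same holds for $b^0$. By (2.1), these levels contribute $o(D^2+X)$ in total to $\sum_j\varphi_3[b^j;S]$.

For $j>j_*$ we have $\|Y_x^j\|^2=O(N/\beta_{j-1}^-)$. These levels contribute $O(ND^2/B)=o(D^2)$ in total.

Now let $j=j_*\ge2$, and fix $\omega$. The values $G_x^{j-1}(\omega)$, $x\in S$, agree up to $o(1)$. So the set of $c$ where all the factors $w$ equal 1 has measure $1-o(1)$. The remaining $c$ where some factor is nonzero have measure $O(\rho)$. By (4.5), they contribute $O(\rho D^2+X)$ after integration over $\omega$.

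On the first set,
$$b_x^j-a_x=(c-G_x^{j-1})-Z_x^j,\qquad|c-G_x^{j-1}|\le\rho,\qquad V(b_S^j)=V(Y^j_S).$$
The values of $V$ here are bounded. So (2.1) and Cauchy–Schwarz show that the integral of $|\varphi_3(b^j_S)-\varphi_3(a_S)|$ over this set and over $\omega$ is
$$O\big(\rho D^2+D\max_x\|Z_x^j\|\big)=(O(\rho)+o(1))D^2 .$$
If $j_*=1$, the same estimate applies directly to $b^1-a=-Z^1$. Taking expectations completes the proof. □

### 4.4 Hashing and sampling

Each $f^j$ has small norm, so many of its coordinates can share one background letter. For a Poisson process $\Pi$ of intensity $\lambda\mu$, write
$$\mathcal I(f)=\sum_{\omega\in\Pi}f(\omega)-\lambda\int f\,d\mu .$$
Its moment generating function is $\exp\big(\lambda\int(e^{tf}-1-tf)\,d\mu\big)$. For scalar $f$ and $\kappa\ge2$, this implies
$$(\mathbb E|\mathcal I(f)|^\kappa)^{1/\kappa}=O\big(\kappa(\sqrt\lambda\|f\|+\|f\|_\infty)\big).\tag{4.6}$$
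The next lemma is proved in Appendix A.

**Lemma 4.4.** *Let $\Phi:\mathbb R^r\to\mathbb R$ be smooth, with bounded derivatives up to order five, and let $\Phi$ and $\nabla\Phi$ vanish on $\mathbb R\mathbf 1$. Let $f$ be an $\mathbb R^r$-valued function on a finite set with measure $\mu$, with $|f|\le C_0$ and $\lambda\int|f|^2d\mu\le\xi\le1$. Then*
$$\Big|\lambda^{-1}\mathbb E\,\Phi(\mathcal I(f))-\int\Phi(f)\,d\mu\Big|=O(\sqrt\xi)\int V(f)\,d\mu .$$
*The implied constant depends only on $r$, $C_0$ and the derivative bounds.*

*Proof of Lemma 3.2.* Fix a smooth $\sigma:\mathbb R\to[1/(8A),4A]$ that is the identity on $I$ and is constant outside a compact set. Draw the random decomposition, and define random vectors $U_x\in\mathbb R_+^{L+1}$ using the same randomness for every $x$:

- For $j=1$, draw $\omega\sim\mu$ and put $U_x(1)=G_x^1(\omega)$.
- For $j\ge2$, put $\lambda_j=\beta_{j-1}^-/N^2$ and $\nu_j=|I|/(2\rho\lambda_j)$. Draw $c$ uniformly from $I$, and a Poisson process of intensity $\lambda_j\mu$. Put $U_x(j)=\sqrt{\nu_j}\,\sigma\big(c+\mathcal I(f_x^j(c,\cdot))\big)$.
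- For $j=0$, use the same formula with $c=1$, counting measure, $\lambda_0=\beta_1^-/N^2$ and $\nu_0=1/\lambda_0$.

**Expectations.** Apply Lemma 4.4 with $\Phi(v)=\varphi(\sigma(c+v_1),\dots,\sigma(c+v_r))$ and $\xi=O(1/N)$. It gives
$$\mathbb E\sum_j\varphi(U_S(j))=\mathbb E\sum_j\varphi[b^j;S]+o(1)\,\mathbb E\sum_jV[b^j;S].$$
So Lemma 4.3 also holds with the left side in place of $\mathbb E\sum_j\varphi[b^j;S]$.

Next, $\sum_{j\ne1}\nu_j=o(1)$. Lemma 4.2(d) for $j=1$, and Cauchy–Schwarz for the other coordinates, give
$$\mathbb E|U_x|^2=1+o(1),\qquad\mathbb E(|U_x|^2-|U_{x'}|^2)=o(d+M^{-1/2}).$$

**Concentration.** For $j\ge2$, Lemma 4.2 and (4.5) give
$$\|\Delta f^j(c,\cdot)\|\le C_\rho d,\qquad\|\Delta f^j\|_\infty\le C_\rho(\beta_j^+)^{1/2}d.$$
Also $\nu_j\beta_j^+\le C_\rho B^{2\Gamma}$. By (4.6), $\Delta U(j)$ has $L^\kappa$ norm at most $C_\rho\kappa B^\Gamma d$. The same bound holds for $j=1$ by Lemma 4.2(a), and for $j=0$ because $\|\Delta f^0\|_\infty\le|\Delta f^0|\le2d$.

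Put $\Lambda=C_\rho NB^\Gamma$. Then $\sum_j\varphi(U_S(j))$ has $L^\kappa$ norm $O(\kappa^2\Lambda^2)V[a;S]$. Since $|U_x|=O(1)$ always, $|U_x|^2-|U_{x'}|^2$ has $L^\kappa$ norm $O(\kappa\Lambda d)$.

Concatenate $k_1=\lceil N^6\Lambda^4\rceil$ independent copies of $U$, and scale by $k_1^{-1/2}$. By symmetrization and Khintchine's inequality, the mean of $k_1$ independent copies of a variable $W$ differs from $\mathbb EW$ by at most $2\sqrt{\kappa/k_1}\,\|W\|_{L^\kappa}$ in $L^\kappa$.

Take $\kappa=(r+1)N$. By Markov's inequality, each of our $O(n^r)$ sampling errors exceeds $e$ times this bound with probability at most $e^{-N}n^{-r}$. So some outcome has all sampling errors of size $o(V[a;S])$ for test functions, $o(1)$ for squared norms, and $o(d)$ for their differences.

Choosing $\rho$, then $T$, then $N$, we obtain an $\eta'$-copy satisfying (2.2), for any prescribed $\eta'$. It has $(L+1)k_1=N^{O(\Gamma)}$ points. Normalize it by Lemma 2.3. □

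## 5 Lower Bounds

For $x\in\{0,1\}^D$, let $p_x$ be uniform on $\{(i,x_i):i\in[D]\}$. If $x,x'$ have relative Hamming distance $\delta$, then $\sum p_x^\alpha p_{x'}^{1-\alpha}=1-\delta$ for all $0<\alpha<1$.

Suppose that $q_x$ are replacements on $k$ letters for a set of such distributions, with accuracy $\varepsilon$ for all pairs and all $m\le M$. Put $\eta=\varepsilon^{1/4}$, which we assume is small. Implied constants in this section are absolute.

For $u,v\ge0$, let $e(u,v)=\min(u,v,|u-v|)$. It vanishes exactly when the two values are equal or one of them is zero.

**Lemma 5.1.** *Let $P=q_x$ and $Q=q_{x'}$, where $\delta\ge1/M$. For $\alpha\in\{\frac14,\frac12,\frac34\}$, we have $1-\sum P^\alpha Q^{1-\alpha}=(1+O(\eta))\delta$. Consequently,*
$$|\sqrt P-\sqrt Q|^2=(2+O(\eta))\delta,\qquad\sum_ye\big(\sqrt{P(y)},\sqrt{Q(y)}\big)^2=O(\eta\delta).$$
*Letters with $\max(P(y),Q(y))>16\delta$ contribute only $O(\eta\delta)$ to $|\sqrt P-\sqrt Q|^2$.*

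*Proof.* By Hölder's inequality, a kernel cannot decrease $\sum P^\alpha Q^{1-\alpha}$. Changing both distributions by $\varepsilon$ in total variation changes this sum by at most $\varepsilon^\alpha+\varepsilon^{1-\alpha}$. Taking $m=\lfloor1/\delta\rfloor$ therefore gives
$$\Big|\Big(\sum P^\alpha Q^{1-\alpha}\Big)^m-(1-\delta)^m\Big|\le2\eta .$$
For $\delta>1/2$, this is the first claim. Otherwise $(1-\delta)^m\ge1/4$, and we take $m$th roots.

The case $\alpha=1/2$ gives the distance estimate. The second difference in $\alpha$ gives $\sum\sqrt{uv}(\sqrt u-\sqrt v)^2=O(\eta\delta)$, where $u=\sqrt{P(y)}$ and $v=\sqrt{Q(y)}$. Each summand is at least $e(u,v)^2/6$.

Finally, $|u-v|\le2\sqrt\delta$ at every letter. Hence $e(u,v)=|u-v|$ whenever $\max(u,v)>4\sqrt\delta$. □

*Proof of Theorem 3.2(a).* Lemma 5.1 applies equally to $n$ point masses, with $\delta=1$. Their replacements give $n$ unit vectors in $\mathbb R^k$ at pairwise distance at least 1, so $n\le3^k$.

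Next let $\ell=\min(n-1,\lfloor\log M\rfloor)$. Take $x_0,\dots,x_\ell$ with $x_j$ at distance $2^{-j}$ from $x_0$. Fix $j\ge1$, and put $P=q_{x_0}$, $Q=q_{x_j}$ and $\delta=2^{-j}$. Let the letters with $P(y)\le16\delta$ have $P$-mass $s\delta$ and $Q$-mass $t\delta$. Then $t\le2s+8$.

The other letters contribute $O(\eta\delta)$ to $\sum(\alpha P+(1-\alpha)Q-P^\alpha Q^{1-\alpha})$. If $s\le1$, Lemma 5.1 and Hölder's inequality therefore give
$$(1-\alpha)t=1+O(s^{1/4}+\eta)\qquad\text{for both }\alpha=\tfrac14\text{ and }\alpha=\tfrac34 .$$
This forces $s=\Omega(1)$. Summing over $j$,
$$\Omega(\ell)\le\sum_y\ \sum_{j:\,2^jP(y)\le16}2^jP(y)\le32k .$$
The two bounds together prove (a). □

*Proof of Theorem 3.2(b).* Work in $\{0,1\}^{g^L}$, and start with the level-0 edge $\{\mathbf 0,\mathbf 1\}$. Given a level-$i$ edge $\{x,x'\}$ with $i<L$, split the coordinates where its endpoints differ into $g$ equal groups. Flipping unions of groups in $x$ produces a $g$-dimensional cube with $\{x,x'\}$ as a diagonal. Add its vertices, and give its edges level $i+1$. There are at most $4^{gL}$ points in all, and level-$i$ edges have length $g^{-i}$.

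Put $t=4g^{-L/2}$ and $F_x=(\sqrt{q_x}-t)_+$, taken coordinatewise. For an edge of length $\delta$, call $|F_x-F_{x'}|/\sqrt\delta$ its *stretch*. By Lemma 5.1, the level-0 edge has stretch at least $\sqrt2-O(\eta)-t\sqrt k$, and every level-$L$ edge has stretch $O(\sqrt\eta)$. We show that the maximum stretch falls by only $O(\sqrt\eta)$ from one level to the next.

Let $\{x_0,x_2\}$ be an edge of length $\delta$, and let $\{x_1,x_3\}$ be another diagonal of its cube. Write $u_i=\sqrt{q_{x_i}}$. The four sides of the cycle $x_0x_1x_2x_3$ have total Hamming length $2\delta$, as do its two diagonals. The quadrilateral identity and Lemma 5.1 give
$$|u_0+u_2-u_1-u_3|^2=O(\eta\delta).$$
At a letter $y$, let $e_y$ be the maximum of $|(u_0+u_2-u_1-u_3)(y)|$ and the six numbers $e(u_i(y),u_j(y))$. Then $\sum_ye_y^2=O(\eta\delta)$.

Put $a=\max_iu_i(y)$. Each $u_i(y)$ is within $e_y$ of some $u_i'\in\{0,a\}$. The number $u_0'+u_2'-u_1'-u_3'$ is a multiple of $a$ with absolute value at most $5e_y$. So either $a\le5e_y$, or $\{u_0',u_2'\}=\{u_1',u_3'\}$ as multisets. In both cases,
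$$\Big||F_{x_0}(y)-F_{x_2}(y)|-|F_{x_1}(y)-F_{x_3}(y)|\Big|\le5e_y .$$
Thus every diagonal of the cube has $F$-length at least $|F_{x_0}-F_{x_2}|-O(\sqrt{\eta\delta})$.

Enflo's inequality [6] states that, for any map from $\{0,1\}^g$ to a Hilbert space, the mean squared diagonal length is at most $g$ times the mean squared edge length. Some edge of the cube therefore has stretch at least that of $\{x_0,x_2\}$ minus $O(\sqrt\eta)$.

After $L$ levels we obtain $t\sqrt k\ge\sqrt2-O(L\varepsilon^{1/8})\ge1$. This is $k\ge g^L/16$. □

## A Proof of the hashing lemma

*Proof of Lemma 4.4.* Let $\mathcal I_t$ denote $\mathcal I(f)$ at intensity $t\mu$. The generator formula for a compensated Poisson process gives
$$\mathbb E\,\Phi(\mathcal I_\lambda)=\int_0^\lambda\mathbb E\int\mathcal R(\mathcal I_t,f(\omega))\,d\mu(\omega)\,dt,$$
where
$$\mathcal R(v,f)=\Phi(v+f)-\Phi(v)-\nabla\Phi(v)\cdot f=\int_0^1(1-s)\,D^2\Phi(v+sf)[f,f]\,ds .$$
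Note that $\mathcal R(0,f)=\Phi(f)$.

Use coordinates $v=(v_0,v')$, where $v_0$ is the first entry and $v'$ lists the differences of the other entries from it. The function $\Phi$ and its $v'$-gradient vanish when $v'=0$. Hence $\partial_0^i\Phi=O(|v'|^2)$ and $\partial_0^i\partial'\Phi=O(|v'|)$ for $i\le3$.

Move from $v+sf$ to $sf$, changing the primed coordinates first. The three blocks of the Hessian change as follows:

- $\partial'\partial'\Phi$ changes by $O(|v|)$.
- $\partial_0\partial'\Phi$ changes by $O(|v'|+|v_0||f'|)$.
- $\partial_0^2\Phi$ changes by $O(|v'|^2+|v'||f'|+|v_0||f'|^2)$.

Since $f_0$ is bounded,
$$|\mathcal R(v,f)-\Phi(f)|=O\big(|v||f'|^2+|f_0||f'||v'|+f_0^2|v'|^2\big).$$
For $t\le\lambda$ we have $\mathbb E|\mathcal I_t|^2\le\xi$ and $\mathbb E|\mathcal I_t'|^2\le\lambda\|f'\|^2$. Also $\lambda\|f_0\|^2\le\xi$. Put $v=\mathcal I_t$, integrate over $\omega$, and take expectations. By Cauchy–Schwarz, each of the three terms is $O(\sqrt\xi)\|f'\|^2$. Since $\|f'\|^2\le\int V(f)\,d\mu$, the lemma follows. □
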